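# Rising Rested Bandits on Convex Arm Sets: A Logarithmic Slowdown Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns stochastic rested bandits in which the expected reward of an arm is non-decreasing in its number of pulls. We study the case in which the arms form a convex body in $\mathbb R^d$ and the reward is concave in the arm. The learning curves are only required to be monotone. We design an algorithm whose average reward over $T$ rounds is, on every instance, at least the optimal average reward for horizon $T/s$ minus $\mathrm{poly}(d)\,\widetilde O(T^{-1/2})$, where $s=\mathrm{poly}(d)\log T$. Its regret is therefore at most $\mathrm{poly}(d)\log T\,(\sqrt T+D^*)$, where $D^*$ is the reward that the optimal arm itself loses while it rises. We prove that a slowdown of order $d\log T$ is necessary, and that such guarantees are impossible for finite arm sets and for Matérn kernels. For linear rewards we obtain regret $\widetilde O(d\sqrt T+dD^*)$, and both terms are optimal up to logarithms.

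## 1. Introduction

In a stochastic Multi-Armed Bandit (MAB), a learner repeatedly pulls an arm and observes a noisy reward for that arm alone [16]. The classical theory takes the expected rewards to be fixed. In a *rested* bandit, pulling an arm changes it, and in the *rising* case the change is an improvement [10, 21]. The main application is online model selection: each arm is a learning algorithm, which progresses only when it is used.

Fiandri, Metelli and Trovò [7] showed how hard this problem is. Two deterministic arms with non-decreasing concave curves already force linear worst-case regret. For $K$ arms, R-ed-UCB [7, 21] has regret $\widetilde O(KT^{2/3}+KT^q\Upsilon)$ for every $q\in[0,1]$, where $\Upsilon$ measures how slowly the arms converge. This guarantee needs every curve to be concave, is never better than $T^{2/3}$, and can be spoiled by a single slow suboptimal arm. Their paper closes by asking what can be gained from structure among the arms, such as a linear or a Gaussian process model.

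We show that the structure that matters is convexity. Suppose that the arms are the values of continuous hyperparameters and that the reward is concave in them. Then all three limitations disappear. If a distant arm repays a large initial loss, some nearby arm repays a proportionally small one. The learner can find that nearby arm cheaply and spend the gain on a larger step.

**Original Contribution.**

- We design the algorithm Reinvest. On every instance, it matches the optimal average reward for horizon $T/s$ up to a total loss of order $Te^{-s/\mathrm{poly}(d)}+\mathrm{poly}(d)\sqrt{sT\log T}$ (Theorem 8).
- We deduce a regret bound that depends only on the curve of the optimal arm and has a $\sqrt T$ noise term (Corollary 9). The algorithm is given no information about that curve.
- We prove that, for fixed $d$, the exponential decay in $s$ and the term $D^*\log T$ are optimal (Theorem 3).
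- For linear rewards, we give a simpler algorithm whose dependence on $d$ is also nearly optimal (Theorem 5).
- We show that linearity or smoothness without convexity is not enough. With finitely many arms, or in a Matérn class, the loss is $\Omega(T/s)$ (Theorem 2).

## 2. Related Works

**Rising Bandits.** The deterministic problem is due to Heidari et al. [10], and the stochastic one is studied in [7, 21]. Later work gives instance-dependent bounds for Thompson sampling without concavity [8], the rate $\widetilde\Theta(K^{3/5}T^{4/5})$ for curves that are linear in the number of pulls [3], and competitive ratios of order $\sqrt K$ [5, 19]. All of these results concern finitely many unrelated arms. We know of no earlier regret bound for a continuum of rising arms that each have their own counter. Our assumptions neither imply nor follow from those of [7].

**Corralling Bandits.** Selecting among finitely many learners [2] has a known price. If the best of $K$ learners has regret $C\sqrt T$ with $C$ unknown, regret balancing achieves $\widetilde O(CK\sqrt T+C^2\sqrt{KT})$ [23], and a linear dependence on $C$ is impossible in general [20]. Corollary 9 is linear in $C$. Theorem 2 is a negative result in the spirit of [20], built on the ramp instances of [7]. Hyperband [18] and freeze-thaw optimization [25] search large configuration spaces, but they aim at the final model and ignore the reward lost during the search.

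**Convex Bandits.** Constant curves give stochastic bandit convex optimization, where regret $\mathrm{poly}(d)\,\widetilde O(\sqrt T)$ is attainable [1, 15]. In our setting, an arm must be trained before it can be evaluated, and the cost of training it is unknown.

**Borrowed Tools.** Optimization and rounding from membership queries are classical [9, 17, 22]. We prove the robust deterministic version that we need. Aborting expensive runs is known as adaptive capping [11], and doubling a candidate regret bound appears in [23]. Growing a certified region comes from safe optimization [24], and paying for exploration out of a surplus comes from conservative bandits [26]. Lemma 11 is the exchange argument for volumetric spanners [4]. The hard functions in Theorem 3 follow the string-guessing approach of [6, 22].

## 3. Problem Setting

Let $\mathcal X\subset\mathbb R^d$ be a known compact convex set with non-empty interior $\mathcal X^\circ$. Every $x\in\mathcal X$ is an arm with its own counter. At round $t\le T$ the learner pulls $X_t$ and observes $\mu(X_t,N_t(X_t))+\xi_t$. Here $N_t(x)$ counts the pulls of $x$ up to and including round $t$, and $\mu:\mathcal X\times\mathbb N\to[0,1]$ is unknown. The noise $\xi_t$ is centered and $\sigma^2$-subgaussian given the past and $X_t$. The learner knows $T\ge2$ and $\sigma\ge0$. We write $F(x,n)=\sum_{m=1}^n\mu(x,m)$, with $F(x,0)=0$.

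**Rising Bandits on Convex Sets.**

**Assumption 1 (Non-decreasing curves).** For all $x$ and $n$, $\gamma(x,n):=\mu(x,n+1)-\mu(x,n)\ge0$.

**Assumption 2 (Concavity in the arm).** For all $n$, the function $F(\cdot,n)$ is continuous and concave.

We call an instance *linear* if every $F(\cdot,n)$ is affine. We do not assume concavity in $n$.

As an example, run gradient descent with step size $x\in[0,2/\lambda_{\max}]$ on a convex quadratic with eigenvalues $\lambda_j$, and observe noisy function values. After normalization, $\mu(x,n)=1-\sum_jw_j(1-x\lambda_j)^{2n}$ with $w_j\ge0$ and $\sum_j w_j\le 1$. Both assumptions hold.

**Optimal Policy.** Let $G(n)=\max_xF(x,n)/n$. By Assumption 1, $F(x,n)/n$ is non-decreasing in $n$, and so is $G$. Any allocation $(n_x)$ of $T$ pulls earns $\sum_xF(x,n_x)\le TG(T)$. Hence, as in [10], it is optimal to always play one arm $x^*\in\arg\max_xF(x,T)$.

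**Learning Problem.** Let $J(\pi,T)=\mathbb E\sum_{t\le T}\mu(X_t,N_t(X_t))$. For $1\le s\le T$, the *regret with slowdown $s$* is
$$R^{(s)}(\pi,T)=T\,G(\lfloor T/s\rfloor)-J(\pi,T).$$
It compares the learner's average reward with that of an oracle whose horizon is $s$ times shorter. It is non-increasing in $s$, and $R:=R^{(1)}$ is the regret of [7].

**Problem Characterization.** The *burn-in* of the optimal arm is
$$D^*=\sum_{n=1}^T\big(\mu(x^*,T)-\mu(x^*,n)\big)=\sum_{n=1}^{T-1}n\,\gamma(x^*,n).$$

**Lemma 1.** *For every policy, $R\le R^{(s)}+2sD^*$. If $\mu(x^*,\cdot)$ is concave, then $D^*\le T^q\sum_{n<T}\gamma(x^*,n)^q$ for every $q\in[0,1]$.*

The cumulative increment of [7] is $\Upsilon(T,q)=\sum_{n<T}\sup_x\gamma(x,n)^q$. Thus $D^*\le T^q\Upsilon(T,q)$ whenever the curves are concave.

## 4. Lower Bounds

All instances in this section are noiseless. Their curves are non-decreasing and concave in $n$, so they are also rising in the sense of [7]. Policies may be randomized.

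### 4.1 Lower Bound without Convexity

In this subsection the arm set is arbitrary. Let $\phi_1,\phi_2:\mathcal X\to[0,1]$ both attain the value $1$ and satisfy $\phi_1+\phi_2\le1$. Suppose that, for some $\delta>0$, we have $\phi_1\le1-\delta$ wherever $\phi_2>0$. For an integer $N\ge1$, define
$$\mu^A(x,n)=\tfrac12\phi_1(x)+\phi_2(x)\min\{\tfrac n{4N},\tfrac14\},\qquad \mu^B(x,n)=\tfrac12\phi_1(x)+\phi_2(x)\min\{\tfrac n{4N},1\}.$$

**Theorem 2.** *Let $8N\le T/s$. Instance $A$ has $D^*=0$ and instance $B$ has $D^*\le2N$. Every policy has $R^{(s)}\ge\delta N/16$ on $A$ or $R^{(s)}\ge T/8$ on $B$.*

The largest admissible $N$ gives $R^{(s)}=\Omega(\delta T/s)$. Taking $s=1$ and $N\approx T^{(1+\alpha)/2}$ rules out any bound $R=\widetilde O(T^\alpha+D^*)$ with $\alpha<1$. The theorem covers both structures suggested in [7]:

- **Linear rewards on a fixed finite set** of at least two arms. Take $\phi_2$ affine, zero at one vertex of the convex hull and positive at the other arms, and let $\phi_1=1-\phi_2$.
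- **Matérn kernels on $[0,1]^d$.** Take two smooth bumps with disjoint supports. All the functions $\mu(\cdot,n)$ then lie in one fixed ball of the reproducing kernel Hilbert space.

### 4.2 Lower Bounds under Convexity

**Theorem 3.** *Let $N,h\ge1$ be integers, and fix a policy.*

*(i) Let $\mathcal X=[-1,1]^d$, $dh\ge64s$ and $dhN\le16^{-h}T$. Some instance satisfying Assumptions 1 and 2 has $D^*\le N$ and $R^{(s)}\ge dhN/32$.*

*(ii) Let $\mathcal X$ be the Euclidean unit ball, $d\ge128s$ and $dN\le T$. Some linear instance satisfying Assumption 1 has $D^*\le N$ and $R^{(s)}\ge dN/64$.*

Part (i) has two consequences. First, let $h=\lceil64s/d\rceil$ and take $N$ as large as allowed. Whenever $T\ge dh16^h$, some instance has
$$R^{(s)}\ge2^{-10}\,T\,2^{-256s/d}.\tag{1}$$
In particular, any $s\le\frac d{1024}\log_2T$ leaves a loss of $\Omega(T^{3/4})$ for large $T$.

Second, let $s=1$ and $h=\lfloor\frac18\log_2\frac T{dN}\rfloor$, and suppose $dh\ge64$. The minimax regret over instances with $D^*\le N$ is then
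$$\Omega\Big(dN\log\frac T{dN}\Big).\tag{2}$$

Noise adds a further term. Stationary linear bandits on the ball with unit Gaussian noise force regret $\Omega(d\sqrt T)$ for $T\ge d^2$ [16, Theorem 24.2]. On these instances $D^*=0$ and $R^{(s)}=R$.

## 5. The Algorithms

An optimistic algorithm must bound future rewards from above, which is why R-ed-UCB needs concave curves. Our algorithms only extrapolate lower bounds, and monotonicity keeps these valid.

A *run of $x$* consists of consecutive pulls of a previously unused arm $x'$ that satisfies $|F(x',n)-F(x,n)|\le1$ for all $n\le T$. Let $S_n$ be the sum of the first $n$ rewards observed in the run, and let
$$\eta(n)=1+\sigma\sqrt{8n\ln T}.$$

**Lemma 4.** *Such an $x'$ can be chosen without knowing $\mu$ for every $x\in\mathcal X^\circ$, and for every $x\in\mathcal X$ in the linear case. On an event $\mathcal E$ of probability at least $1-1/T$, every $S_n$ of every run is within $\eta(n)$ of both $F(x,n)$ and $F(x',n)$.*

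Outside $\mathcal E$, a step of an algorithm may be undefined. In that case the learner plays arbitrarily.

### 5.1 Linear Setting

We begin with linear rewards, where a region known to be good can be doubled by extrapolation. Let $M=2(d+1)$ and $\epsilon_\ell=\sqrt M\,\eta(\ell)/\ell$. A *design* for a compact set $A$ is a list $y_1,\dots,y_M\in A$ maximizing $\det\sum_i\bar y_i\bar y_i^\top$, where $\bar y=(1,y)$.

**Algorithm 1 (Expand).** Start with any $x_0\in\mathcal X$ and $u=0$. For $\ell=1,2,4,\dots$, until round $T$, perform the following epoch.

1. Set $A_0=(1-1/\ell)x_0+\mathcal X/\ell$.
2. For $j=0,\dots,\log_2\ell$, run each point of a design for $A_j$ for $\ell$ pulls. Fit an affine function $\hat f_j$ to the run averages by least squares, and set
$$A_{j+1}=\{x\in\mathcal X\cap(2A_j-A_j):\ \hat f_j(x)\ge u-4\epsilon_\ell\}.$$
3. With $j=\log_2\ell$, let $x_0$ maximize $\hat f_j$ over $A_j$, and set $u=\hat f_j(x_0)-\epsilon_\ell$.

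**Regret Analysis.**

**Theorem 5.** *On every linear instance satisfying Assumption 1,*
$$R(\mathrm{Expand},T)=O\big(\sigma d\sqrt T\log T+d\,(D^*+\sqrt d)\log^2T\big).$$

For $\sigma=1$ this is $\widetilde O(d\sqrt T+dD^*)$. Section 4.2 shows that neither term can be improved beyond logarithmic factors.

### 5.2 Concave Setting

A concave function can drop sharply just outside a good region, so some runs must be aborted. However, an arm that looks bad may simply rise late. We handle this by treating the tolerated loss as a variable to be optimized. Define the set of *certificates*
$$\mathcal S=\{(x,v,b)\in\mathcal X^\circ\times\mathbb R^2:\ F(x,n)\ge nv-b\ \text{ for all }n\ge0\}.$$
A certificate says that arm $x$ sustains the *level* $v$ after an investment of at most the *budget* $b$.

**Lemma 6.** *The set $\mathcal S$ is convex, and its points satisfy $b\ge0$ and $v\le1$. For every $x\in\mathcal X^\circ$ we have $(x,0,0)\in\mathcal S$. Moreover, for every $n\ge1$ some $(x,v,b)\in\mathcal S$ has $F(x,n)/n=v-b/n$.*

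Thus the best attainable level is a concave function of the budget, even if no learning curve is concave.

We query $\mathcal S$ through *tests*. A test of $(x,v,b)$ with length $m$ starts a run of $x$. It answers NO as soon as $S_n<nv-b$, and it answers YES if this does not happen in $m$ pulls. The following procedure optimizes using such approximate answers.

**Lemma 7.** *There are a polynomial $p=p(k)$ with positive integer coefficients and a deterministic procedure Optimize with the following property for all $k\ge2$.*

*Let $\mathcal S,W\subset\mathbb R^k$ be convex, with $Z=\mathcal S\cap W$ bounded. Let $P\subseteq Z$ be convex with non-empty interior, and let $\psi$ be linear. The procedure is given $P$, $W$ and $\psi$. It may call an oracle at points $y\in W$. Assume that, for some $e\in\frac2p(P-P)$,*
$$\text{YES}\ \Rightarrow\ y+e\in\mathcal S,\qquad\text{NO}\ \Rightarrow\ y-e\notin\mathcal S.$$
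*Then it returns a convex set $P'$ with $P\subseteq P'\subseteq Z$, and a point $z'\in Z$ with*
$$\psi(z')\ge\sup_Z\psi-\tfrac1{128}\big(\sup_Z\psi-\inf_Z\psi\big).$$
*It makes at most $p\,(1+\ln(\operatorname{vol}P'/\operatorname{vol}P))$ calls.*

From now on, $k=d+2$, $p=p(k)$ and $c_d=2^{15}kp^2$. Note that $c_d$ is a polynomial in $d$.

**Algorithm 2 (Reinvest).** The input is $s\in[c_d,T]$.

1. Let $L$ be the least power of two that is at least $2T/s$. Let $B_0$ be the least power of two that is at least $\max\{p\,\eta(2pL),\,L2^{-s/c_d}\}$. If $B_0>L$, play arbitrarily.
2. Set $\ell=B=B_0$ and $P=\mathcal X^\circ\times[-1,0]\times[0,B_0]$. Set $z=(x,v,b)=(x_0,0,0)$ for any $x_0\in\mathcal X^\circ$.
3. Repeat the following *stage*.
   - Replace $P$ by the convex hull of $P$, $z$ and $z+\frac12(0,-B/\ell,B)$.
   - Let $W=\mathcal X^\circ\times[v-B/\ell,\infty)\times[0,B]$ and $\psi(\tilde x,\tilde v,\tilde b)=\ell\tilde v-\tilde b$.
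   - Call Optimize, using tests of length $2p\ell$ as the oracle. Obtain $P'$ and $z'=(x',v',b')$.
   - Set $z\leftarrow z'$ and $P\leftarrow z'+\frac1{14}(P'-z')$.
   - If $b'>B/2$, this is a *budget stage*: double $B$. Otherwise it is a *depth stage*: leave the loop if $\ell=L$, and double $\ell$ if not.
4. Among all points $z'$ obtained, let $(\hat x,\hat v,\hat b)$ have the highest level. Run $\hat x$ for the remaining rounds.

The objective $\psi$ favors investments that are repaid within $\ell$ pulls. The budget is doubled only when more than half of it has been put to good use. In that case the level has risen enough to pay for all the tests.

**Regret Analysis.**

**Theorem 8 (Main result).** *Under Assumptions 1 and 2, for every $s\in[c_d,T]$,*
$$R^{(s)}(\mathrm{Reinvest},T)\le8T\,2^{-s/c_d}+c_d\big(\sigma\sqrt{sT\ln T}+s\big).$$

**Corollary 9.** *With $s=c_d\log_2T$ (and arbitrary play if this exceeds $T$),*
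$$R(\mathrm{Reinvest},T)\le2c_d^2\,\log_2T\,\big(\sigma\sqrt T+D^*+1\big).$$

Theorem 8 contains no instance-dependent quantity. Together with Section 4.2, it shows that for fixed $d$ and $\sigma=1$ the minimax value of $R^{(s)}$, in the worst case over convex arm sets, is
$$Te^{-\Theta(s)}+\widetilde\Theta(\sqrt T).$$
For $s>c_d\log_2T$, the upper bound follows from monotonicity in $s$. The slowdown needed to reach $\widetilde O(\sqrt T)$ is therefore $\Theta(\log T)$. With two arms it is at least $\widetilde\Omega(\sqrt T)$, by Theorem 2. By (2), the term $D^*\log T$ in Corollary 9 has the optimal order for burn-in bounds between $1$ and $T^{1-\varepsilon}$.

The table compares the regret bounds, up to logarithms, when the increments are at most $n^{-c}$.

| | R-ed-UCB [7], $K$ arms | Reinvest, convex arm set, fixed $d$ |
|---|---|---|
| Decay required of | every arm | the optimal arm only |
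| Concavity in $n$ | required | not required |
| $c\ge3/2$ | $KT^{2/3}$ | $T^{1/2}$ |
| $1<c<3/2$ | $KT^{1/c}$ | $T^{2-c}$ |

## 6. Conclusions and Future Works

When the reward is concave over a convex arm set, a learner can match the best arm up to a logarithmic slowdown and a $\sqrt T$ term, whatever the monotone learning curves are. The logarithm cannot be removed, and the guarantee fails for finite arm sets and for Matérn classes.

The polynomial $c_d$ has a large degree that we did not try to reduce, while the lower bound is linear in $d$. The right dependence in the concave case is open. Our algorithms also use $T$ and $\sigma$, and we have not studied their running time or empirical behavior. Another open direction is to let training transfer between nearby arms, as in shared-state models [13, 14].

## Appendix A. Proofs and Derivations

### A.1 Proofs of Section 3

**Proof of Lemma 1.** Let $v^*=\mu(x^*,T)$. For $n\le T$ we have $F(x^*,n)\ge nv^*-D^*$. Hence
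$$v^*-D^*/n\le G(n)\le G(T)\le v^*.\tag{3}$$
The first claim follows from $\lfloor T/s\rfloor\ge T/(2s)$. If the curve of $x^*$ is concave, then $n\gamma(x^*,n)\le\mu(x^*,n+1)-\mu(x^*,1)\le1$. Therefore $n\gamma(x^*,n)\le(n\gamma(x^*,n))^q\le T^q\gamma(x^*,n)^q$, and summing gives the second claim. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 2.** In $A$, an arm with $\phi_1=1$ is optimal, so $G\equiv1/2$ and $D^*=0$. In $B$, an arm with $\phi_2=1$ has $F(x,n)\ge n-2N$. This arm is optimal, its burn-in is at most $2N$, and $G(\lfloor T/s\rfloor)\ge3/4$.

Let $E$ be the event that the policy makes more than $N$ pulls in $\{\phi_2>0\}$. The two instances give the same observations before the $(N+1)$-th such pull. So $E$ has the same probability in both.

In $A$, every such pull loses at least $\frac12-\frac12\phi_1-\frac14\phi_2\ge\frac14(1-\phi_1)\ge\delta/4$. If $\Pr(E)\ge1/4$, this gives $R^{(s)}\ge\delta N/16$ on $A$.

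In $B$, every reward is at most $1/2$ outside $E$. If $\Pr(E)<1/4$, then $J\le5T/8$, and so $R^{(s)}\ge T/8$ on $B$. ∎

**Proof of Theorem 3.**

*Reduction to queries.* Let $g:\mathcal X\to[0,1]$ be a random continuous concave function with maximum $1$, and let $0<\epsilon\le1$. Call $x$ *good* if $g(x)>1-\epsilon$. Suppose that any $q$ adaptive evaluations of $g$ include a good point with probability at most $1/2$. Define
$$\mu(x,n)=\tfrac12\min\{n/N,1\}+\tfrac12\,g(x)\min\{(n/N-1)_+,1\}.$$
This is non-decreasing and concave in $n$. It is concave in $x$, and affine in $x$ if $g$ is. An arm with $g=1$ is optimal and has $F(x,n)\ge n-N$. Hence $D^*\le N$ and $TG(\lfloor T/s\rfloor)\ge T-2sN$.

Call an arm *opened* once it receives its $(N+1)$-th pull. Observations depend on $g$ only through its values at opened arms. So, with probability at least $1/2$, none of the first $q$ opened arms is good. On this event, measure losses against the reward $1$. The first $N$ pulls of any arm lose at least $1/2$ each. If more than $q$ arms are opened, the total loss is at least $(q+1)N/2$. Otherwise every round loses at least $\epsilon/2$. Averaging over $g$, some instance has
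$$R^{(s)}\ge\tfrac14\min\{(q+1)N,\ \epsilon T\}-2sN.\tag{4}$$

*Part (i).* Draw $\omega_1,\dots,\omega_h$ independently and uniformly from $\{\pm1\}^d$. Let $c_0=0$ and $c_j=c_{j-1}+4^{-j}\omega_j$. Define
$$a_j(x)=4^{-j}\big(\|x-c_j\|_\infty-\tfrac124^{-j}\big),\qquad g=1-\max\{0,a_1,\dots,a_h\}.$$
The function $g$ is concave with values in $[0,1]$. For $j'\ge j$ we have $\|c_{j'}-c_j\|_\infty\le4^{-j}/3$, so $g(c_h)=1$.

Suppose that $t:=\|x-c_j\|_\infty\ge4^{-j}$. Then, for all $j'>j$,
$$a_{j'}(x)\le4^{-j-1}\cdot\tfrac43t\le4^{-j}t/2\le a_j(x),\qquad\text{and}\qquad a_j(x)\ge\epsilon:=\tfrac1216^{-h}.\tag{5}$$

We answer a query $x$ by scanning the levels $j=1,2,\dots$ in turn. At level $j$, reveal the bits $\omega_{j,i}$ in decreasing order of $|x_i-c_{j-1,i}|$. Stop the whole scan at the first bit that differs from $\operatorname{sign}(x_i-c_{j-1,i})$, with $\operatorname{sign}0=1$.

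If the scan stops at $(j,i)$, then $|x_i-c_{j,i}|=|x_i-c_{j-1,i}|+4^{-j}$. No later coordinate of that level can exceed this value. So $\|x-c_j\|_\infty$ is determined by the revealed bits and is at least $4^{-j}$. By (5), the revealed bits determine $g(x)$, and $x$ is not good. If the scan never stops, all $dh$ bits are revealed.

Each newly revealed bit is uniform given the past, so it stops the scan with probability $1/2$. Thus $q$ queries reveal at most $2q$ bits in expectation. For $q=\lfloor dh/4\rfloor$, Markov's inequality bounds the probability of querying a good point by $1/2$. Now (4) gives $R^{(s)}\ge dhN/16-2sN\ge dhN/32$.

*Part (ii).* Let $g(x)=(1+\langle\theta,x\rangle)/2$, with $\theta$ uniform on the unit sphere. Take $\epsilon=1/4$ and $q=\lfloor d/8\rfloor$. We may replace the queries by adaptively chosen orthonormal vectors $u_1,\dots,u_q$ whose span contains them. By rotation invariance, $(\langle\theta,u_i\rangle)_{i\le q}$ has the law of the first $q$ coordinates of $\theta$. Its squared norm therefore has mean $q/d\le1/8$. A good query forces this squared norm above $1/4$, which has probability at most $1/2$. Then (4) gives $R^{(s)}\ge dN/32-2sN\ge dN/64$. ∎

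### A.3 Proofs of Section 5

**Proof of Lemma 4.** For $x\in\mathcal X^\circ$, take $x'=x+w/T$ with $x\pm w\in\mathcal X$. Concavity and $F\ge0$ give
$$(1-1/T)F(x,n)\le F(x',n)\le(1+1/T)F(x,n).$$
In the linear case, take $x'=(1-1/T)x+y/T$ with $y\in\mathcal X$. In both cases there are infinitely many choices, and $0\le F\le T$ gives the required bound.

Let $\mathcal E$ be the event that the noise sum over every interval of $n$ rounds, for every $n$, is at most $\sigma\sqrt{8n\ln T}$ in absolute value. By the Azuma–Hoeffding inequality and a union bound, $\Pr(\mathcal E^c)\le T^2\cdot2T^{-4}\le1/T$. ∎

**Proof of Theorem 5.** We work on $\mathcal E$. Its complement contributes at most $1$ to the regret.

*One epoch.* Fix $\ell$, and write $f=F(\cdot,\ell)/\ell$ and $\epsilon=\epsilon_\ell\ge1/\ell$. Assume that $f(x_0)\ge u$ at the start of the epoch, which is true for $\ell=1$. Let $U=\{x\in\mathcal X:f(x)\ge u-\epsilon\}$. This convex set contains $x_0$, the set $A_0$, and every maximizer of $f$. We claim that, for $j\le\log_2\ell$,
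$$x_0+\frac{2^j}\ell(U-x_0)\ \subseteq\ A_j\ \subseteq\ \{f\ge u-7\epsilon\}.\tag{6}$$

This holds for $j=0$. Assume it holds for some $j<\log_2\ell$. Then $A_j$ is compact with non-empty interior. Lemma 11 gives $|\hat f_j-f|\le\epsilon$ on $A_j$, and hence $|\hat f_j-f|\le3\epsilon$ on $2A_j-A_j$. This proves the right inclusion for $j+1$. Each point of $x_0+(2^{j+1}/\ell)(U-x_0)$ lies in both $U$ and $2A_j-A_j$. So $\hat f_j\ge u-4\epsilon$ there, which proves the left inclusion.

For $j=\log_2\ell$ we get $U\subseteq A_j$. By Lemma 11, the updated values satisfy
$$G(\ell)-2\epsilon_\ell\le u\le F(x_0,\ell)/\ell\le F(x_0,2\ell)/(2\ell).$$
In particular, the assumption holds at the next epoch.

*Loss of a run.* For a run on the arm $x'$, let $\Delta(n)=nv^*-F(x',n)$. By (3), the regret is at most the sum of these losses over all runs. For a complete run in an epoch $\ell\ge2$, (3) and (6) give
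$$\Delta(\ell)\le\ell\big(v^*-G(\ell/2)+2\epsilon_{\ell/2}+7\epsilon_\ell\big)+1\le2D^*+12\sqrt M\,\eta(\ell).$$
The same bound is trivial for $\ell=1$.

An epoch $\ell\ge2$ starts only if the previous one has finished, so
$$\tfrac12M\ell\log_2\ell\le T.\tag{7}$$
In particular $\ell\le T/2$. The function $\Delta$ is concave, with $\Delta(0)=0$ and $\Delta(T)\ge0$. Hence a run cut off by the horizon at $n<\ell$ has $\Delta(n)\le2\Delta(\ell)$.

*Summation.* Epoch $\ell$ has $M(1+\log_2\ell)$ runs. The terms without $\sigma$ sum to $O(d(D^*+\sqrt d)\log^2T)$. The terms with $\sigma$ grow geometrically in $\ell$. By (7), they sum to $O(\sigma d\sqrt T\log T)$. ∎

**Proof of Lemma 6.** Each constraint is convex by Assumption 2. Taking $n=0$ gives $b\ge0$, and letting $n\to\infty$ gives $v\le1$. Since $F\ge0$, we have $(x,0,0)\in\mathcal S$. Finally, let $v=\mu(x,n)$ and $b=nv-F(x,n)$. By Assumption 1, the map $m\mapsto mv-F(x,m)$ is maximized at $m=n$. Hence $(x,v,b)\in\mathcal S$. ∎

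**Proof of Theorem 8.** We have $s/4<T/L\le s/2$. The definition of $B_0$ then gives
$$sB_0\le8T2^{-s/c_d}+2ps+16p^{3/2}\sigma\sqrt{sT\ln T}.$$
It therefore suffices to prove $R^{(s)}\le sB_0+1$. This is trivial if $B_0>L$, so assume $B_0\le L$. Let $r=\log_2(L/B_0)$, so that $r\le s/c_d$. We work on $\mathcal E$, whose complement contributes at most $1$.

*Step 1: tests are valid oracles.* Consider a test of $y=(\tilde x,\tilde v,\tilde b)\in W$ in a stage with parameters $\ell$ and $B$. Its errors are at most $\eta(2pL)\le B/p$. Let $e=\frac1p(0,-B/\ell,B)$. The two points added to $P$ ensure that $e\in\frac2p(P-P)$.

If the answer is NO, then $F(\tilde x,n)<n\tilde v-(\tilde b-B/p)$ for some $n$. Hence $y-e\notin\mathcal S$.

If the answer is YES, then $F(\tilde x,n)\ge n\tilde v-\tilde b-B/p$ for all $n\le2p\ell$. For larger $n$, monotonicity gives
$$\frac{F(\tilde x,n)}n\ge\frac{F(\tilde x,2p\ell)}{2p\ell}\ge\tilde v-\frac B{p\ell}.$$
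Hence $y+e\in\mathcal S$.

*Step 2: invariants.* We show that the following hold at the start of every stage:

- (a) $z\in\mathcal S$, $b\le B/2$ and $B\le4\ell$;
- (b) $\ell(\tilde v-v)\le3(\tilde b+B)$ for all $\tilde z=(\tilde x,\tilde v,\tilde b)\in\mathcal S$;
- (c) $P\subseteq Z:=\mathcal S\cap W$.

They hold initially by Lemma 6 and $F\ge0$. Assume that they hold at some stage. By (a), the two added points lie in $Z$. By (b), every point of $Z$ satisfies
$$-B\le\ell(\tilde v-v)\le6B,\qquad0\le\tilde b\le B.\tag{8}$$
So $\psi$ varies by at most $8B$ on $Z$, and Lemma 7 gives $\psi(z')\ge\sup_Z\psi-B/16$. A point of $\mathcal S\setminus Z$ with $\tilde b\le B$ has $\psi<\ell v-B\le\psi(z)$. Consequently,
$$\ell(\tilde v-v')\le\tilde b-b'+B/16\qquad\text{for all }\tilde z\in\mathcal S\text{ with }\tilde b\le B.\tag{9}$$

Consider a depth stage, so that $b'\le B/2$. Let $\tilde z\in\mathcal S$ have $\tilde b>B$, and put $\lambda=B/(2\tilde b)$. The point $(1-\lambda)z'+\lambda\tilde z$ lies in $\mathcal S$ and has budget at most $B$. Applying (9) to it gives $\psi(\tilde z)-\psi(z')\le B/(16\lambda)=\tilde b/8$. Combining this with (9),
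$$\ell(\tilde v-v')\le\tfrac98\tilde b+B/16\qquad\text{for all }\tilde z\in\mathcal S.\tag{10}$$
So (b) holds after $\ell$ is doubled, and (a) is clear.

Consider a budget stage, so that $b'>B/2$. Applying (9) to $z$ gives $\ell(v-v')\le B/16$. So (b) holds after $B$ is doubled. Applying (9) to $(x,0,0)$ gives $7B/16\le\ell v'\le\ell$. Since $B$ and $\ell$ are powers of two, $B\le2\ell$, and (a) is preserved. From (9) we also record that
$$\ell(v'-\tilde v)\ge3B/16\qquad\text{for all }\tilde z\in\mathcal S\text{ with }\tilde b\le B/4.\tag{11}$$

In both cases, the new $P$ lies in the old $Z$ by convexity. By (8), its levels are at least $v'-B/(2\ell)$. The update does not decrease $B$ and at worst halves $B/\ell$. Hence (c) is preserved.

*Step 3: number of tests.* There are at most $r+1$ depth stages. A budget stage requires $B\le2L$, so there are at most $r+2$ of those. Initially $\operatorname{vol}P=B_0\operatorname{vol}\mathcal X$. By (a) and (8), $\operatorname{vol}Z\le112L\operatorname{vol}\mathcal X$ at every stage. Between two calls of Optimize, the volume of $P$ decreases by a factor of at most $14^k$. Summing the bound of Lemma 7 and using $k\ge3$, the total number $Q$ of tests satisfies
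$$Q\le p\big[2r+3+\ln112+r\ln2+(2r+2)k\ln14\big]\le8kp(r+1)\le16kps/c_d.$$
The tests thus take at most $2pLQ\le T/256$ rounds, and the algorithm reaches its last step. (To avoid circularity, answer any test unfinished at round $T$ by exact membership in $\mathcal S$. This is a valid oracle because $\mathcal S+e\subseteq\mathcal S$, and the count shows that it is never used.)

*Step 4: reward collected.* From now on, $B$ denotes the final budget, so $\hat b\le B$. Consider a test of $(\tilde x,\tilde v,\tilde b)$ in a stage with parameters $\ell_j$ and $B_j$ and initial level $v_j$. By the definition of $W$, and by (b) applied to $(\hat x,\hat v,\hat b)$,
$$\hat v-\tilde v\le\hat v-v_j+B_j/\ell_j\le7B/\ell_j.$$
Suppose that the test lasts $n\le2p\ell_j$ pulls. It had not stopped after $n-1$ pulls, so its expected rewards sum to at least $(n-1)\tilde v-\tilde b-B/p$. Since $\hat v\le1\le B$, this falls short of $n\hat v$ by at most
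$$1+14pB+2B\le17pB.$$
The final run, of length $n$ say, falls short of $n\hat v$ by at most $\hat b+1\le17pB$. Therefore
$$\sum_{t\le T}\mu(X_t,N_t(X_t))\ge T\hat v-17pB(Q+1)\ge T\hat v-\frac{289kp^2}{c_d}\,sB\ge T\hat v-\frac{sB}{100}.\tag{12}$$

*Step 5: comparison with the oracle.* Fix $\tilde x\in\mathcal X^\circ$. By Lemma 6, there is $(\tilde x,\tilde v,\tilde b)\in\mathcal S$ with
$$a:=\frac{F(\tilde x,L/2)}{L/2}=\tilde v-\frac{2\tilde b}L.$$
The supremum of $a$ over $\tilde x$ is $G(L/2)\ge G(\lfloor T/s\rfloor)$. The last stage is a depth stage with $\ell=L$, so (10) gives
$$a\le\hat v+\frac{B/16-7\tilde b/8}L.\tag{13}$$

Suppose that $B=B_0$. Then $TG(L/2)\le T\hat v+sB_0/32$. By (12), the shortfall is at most $sB_0$.

Suppose instead that $B>B_0$. If $\tilde b\ge B/8$, then (13) gives $a\le\hat v-3B/(64L)$. If $\tilde b<B/8$, apply (11) to the last budget stage, whose budget was $B/2$. This gives $a\le\tilde v\le\hat v-3B/(32L)$. Hence
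$$TG(L/2)\le T\hat v-\frac{3BT}{64L}\le T\hat v-\frac{3sB}{256}.$$
Since $3/256>1/100$, (12) shows that there is no shortfall in this case. ∎

**Proof of Corollary 9.** If $c_d\log_2T>T$, the bound exceeds $T$. Otherwise, combine Theorem 8 with Lemma 1. ∎

## Appendix B. Technical Lemmas

For a convex set $Y$ containing the open unit ball, let $g_Y(y)=\inf\{a>0:y/a\in Y\}$ be its gauge. This function is convex, positively homogeneous and 1-Lipschitz. It is at most $1$ on $Y$ and at least $1$ outside $Y$.

**Lemma 10.** *Let $k\ge2$. Let $Y\subset\mathbb R^k$ be convex, contain the open unit ball, and lie in the ball of radius $\rho\ge1$ centered at the origin. For $\alpha\in(0,1]$, put*
$$\beta=\frac\alpha{9\rho^2},\qquad\tau=\frac{\beta^3}{64k\rho^2},\qquad\epsilon=\frac\tau{6\rho}.$$
*Suppose that an oracle answers YES only if $g_Y\le1+\epsilon$, and NO only if $g_Y\ge1-\epsilon$. For any unit vector $u$, a deterministic procedure finds $y\in Y$ with $\langle u,y\rangle\ge\sup_Y\langle u,\cdot\rangle-\alpha$, using $\mathrm{poly}(k,\rho,1/\alpha)$ calls.*

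**Proof.** Let $H=\sup_Y\langle u,\cdot\rangle\in[1,\rho]$, and define $f(w)=g_Y(u+w)$ on $u^\perp\cong\mathbb R^{k-1}$. The minimum of $f$ is $1/H$. It is attained at some $w^*$ with $\|w^*\|\le\rho$.

*Values.* Let $\|y\|\le3\rho$ and $0<a\le3\rho$. A call at $y/a$ shows that $g_Y(y)\le a+\tau/2$ or that $g_Y(y)\ge a-\tau/2$. Bisection therefore finds $g_Y(y)$ within $\tau$ in $\lceil\log_2(3\rho/\tau)\rceil$ calls. Let $\tilde f$ be the resulting estimate of $f$, stored so that each point has a single value. All gauge evaluations below are at points of norm at most $3\rho$.

*Subgradients.* Given $w$ with $\|w\|\le\rho$, let $\kappa=\sqrt{\beta\tau}$ and
$$\Phi(y)=\tilde f(y)-\frac{\|y-w\|^2}{2\beta}.$$
Start at $y=w$. Move to a coordinate neighbor $y\pm\kappa e_i$ as long as some such move increases $\Phi$ by more than $\tau$. With $t=\|y-w\|$,
$$\Phi(y)-\Phi(w)\le t-\frac{t^2}{2\beta}+2\tau\le\frac\beta2+2\tau.$$
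So there are at most $\beta/(2\tau)+2$ moves, and every point reached has $t\le3\beta$.

Let $y$ be the last point, and put $\hat q=(y-w)/\beta$, so that $\|\hat q\|\le3$. Let $q$ be a subgradient of $f$ at $y$. The stopping rule gives, for all $i$ and both signs,
$$\pm\kappa q_i\le f(y\pm\kappa e_i)-f(y)\le\pm\kappa\hat q_i+\frac{\kappa^2}{2\beta}+3\tau.$$
Hence $\|q-\hat q\|\le4\sqrt{k\tau/\beta}=\beta/(2\rho)$. Using $\|q\|\le1$ and $\|w-w^*\|\le2\rho$, we obtain
$$f(w)-f(w^*)\le3\beta+\langle q,y-w^*\rangle\le7\beta+\langle\hat q,w-w^*\rangle.\tag{14}$$

*Descent.* Starting from $w_1=0$, perform $I=\lceil9\rho^2/\beta^2\rceil$ steps of projected descent on the ball of radius $\rho$, with directions $\hat q_i$ and step size $\rho/(3\sqrt I)$. Telescoping $\|w_i-w^*\|^2$ gives
$$\frac1I\sum_{i\le I}\langle\hat q_i,w_i-w^*\rangle\le\frac{3\rho}{\sqrt I}\le\beta.$$
By (14), some iterate has $f\le1/H+8\beta$. Let $w$ be the iterate with the smallest $\tilde f$, and let $a=\tilde f(w)+2\tau$. Then $f(w)<a\le1/H+9\beta$. So $(u+w)/a\in Y$, and its objective value is $1/a\ge H-9\beta H^2\ge H-\alpha$. ∎

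**Proof of Lemma 7.** By John's theorem [12], there are affine coordinates in which $P$ contains the open unit ball and lies in the closed ball of radius $k$. In these coordinates $\|e\|\le4k/p$. Let $C$ be the cube $\{\|y\|_\infty\le4k^2+2\}$, let $Y=Z\cap C$, and let $\rho=(4k^2+2)\sqrt k$.

We build an oracle for $Y$ by answering NO outside $W\cap C$ and calling the given oracle otherwise. We have $g_Y=\max\{g_{\mathcal S},g_W,g_C\}$, and $g_{\mathcal S}$ is 1-Lipschitz. So YES implies $g_Y\le1+4k/p$, and NO implies $g_Y\ge1-4k/p$. For a large enough polynomial $p$, Lemma 10 applies with $\alpha=1/64$. Apply it to the $2k$ signed coordinate directions.

Suppose that some returned point $y$ has $\|y\|_\infty>4k^2$. The set $(1-\frac1{2k})P+\frac1{2k}y$ is then disjoint from $P$ and has at least half its volume. We replace $P$ by $\operatorname{conv}(P\cup\{y\})\subseteq Z$, which multiplies the volume by at least $3/2$, and start again. The condition on $e$ is preserved because $P$ has grown. Since $Z$ is bounded, this happens finitely often.

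Otherwise, $Y\subseteq\{\|y\|_\infty\le4k^2+1\}$. As $Z$ is convex and contains the origin, it follows that $Z=Y$. We set $P'=P$ and obtain $z'$ by applying Lemma 10 in the direction of $\nabla\psi$; if $\psi=0$, any point of $P$ will do. The error is at most $\|\nabla\psi\|/64$, while $\psi$ varies by at least $2\|\nabla\psi\|$ on $Z$. This is the claimed accuracy.

There are at most $1+\ln(\operatorname{vol}P'/\operatorname{vol}P)/\ln\frac32$ passes, where $P$ is the input set, and each pass makes $\mathrm{poly}(k)$ calls. Enlarging $p$ completes the proof. ∎

**Lemma 11.** *Let $y_1,\dots,y_M$ be a design for a compact set $A\subset\mathbb R^d$ with non-empty interior. Suppose that an affine function $f$ is observed at these points with errors at most $\zeta$. Then the least-squares fit is within $\sqrt M\,\zeta$ of $f$ on $A$.*

**Proof.** Let $V=\sum_i\bar y_i\bar y_i^\top$ and $\lambda(y)=\bar y^\top V^{-1}\bar y$. Since $\sum_i\lambda(y_i)=d+1$, some $i$ has $\lambda(y_i)\le1/2$. Replacing this $y_i$ by $y\in A$ multiplies $\det V$ by
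$$(1-\lambda(y_i))(1+\lambda(y))+(\bar y^\top V^{-1}\bar y_i)^2.$$
By maximality this factor is at most $1$, so $\lambda(y)\le1$. The error of the fit at $y$ is $\sum_i(\bar y^\top V^{-1}\bar y_i)\zeta_i$ with $|\zeta_i|\le\zeta$. The squared coefficients sum to $\lambda(y)$, and the Cauchy–Schwarz inequality gives the claim. ∎
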